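\documentclass{article}
\usepackage{amsmath,amsthm,tikz}
\newcommand{\pn}[1]{\left( #1 \right)}
\newtheorem{thm}{Theorem}

\begin{document}
\title{A Short Proof of Lofgren's Lower Bound for the Monte Carlo Method for Incremental PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
This note simplifies the proof of the main theorem of [P.~Lofgren. On the Complexity of the Monte Carlo Method for Incremental PageRank. arXiv:1204.5500]. The method stores $R$ random walks at each of the $n$ nodes of a directed graph, with a fixed teleport probability $0<\epsilon<1$. Lofgren showed that $m=n-1$ adversarially ordered edges can force $\Omega\pn{Rnm^{\log_d(H_d(1-\epsilon))}}$ walk updates in expectation, for each fixed $d$ whose harmonic number satisfies $H_d(1-\epsilon)>1$. We use one doubling inequality, with no harmonic sums, to obtain $\Omega(Rnm^{\alpha})$ for every fixed $0<\alpha<1$, which includes his bound. The construction is a stripped-down version, without parallel edges, of one due to Jayaram, \L\k{a}cki, Mitrovi\'c, Onak, and Sankowski.

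\section{Introduction}
In \cite{bcg}, Bahmani, Chowdhury, and Goel maintain PageRank estimates for a growing directed graph by storing $R$ random walks from every node. We follow the conventions of \cite{lofgren}. All $n$ nodes exist from the start, and $m$ edges are inserted one by one. A step of a walk follows a uniformly random out-edge, or returns to the walk's starting node if there is none. Each step is the last with probability $\epsilon$. Suppose a new edge $(u,v)$ raises the outdegree of $u$ to $D$. Each step out of $u$ is then selected independently with probability $1/D$. A walk with a selected step is \emph{updated}: its first such step is redirected to $v$, and the rest is sampled afresh, keeping the same length.

We need just one property of this rule.
\begin{quote}
$(*)$ After each arrival, every stored walk is distributed as a fresh walk in the current graph.
\end{quote}
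This holds by induction on the arrivals. A step out of $u$ takes the new edge with probability $1/D$, and otherwise keeps its uniform choice among the $D-1$ old edges. The transition probabilities at other nodes do not change.\footnote{The description in \cite{lofgren} uses one coin per walk. If only the first step out of $u$ can be selected, the same induction gives $(*)$ for the part of the walk before any node repeats. Our proof uses only that part.}

For a random edge order, the expected total work is $O\pn{\frac{nR}{\epsilon^2}\ln m}$ \cite{bcg}. Lofgren \cite{lofgren} showed that this bound fails for adversarial orders. He sends many walks into the root of a $d$-ary tree and inserts the tree depth first. The probability that a walk reaches a new edge depends on the path to that edge. He computes it for each path, evaluates an iterated harmonic sum for each row of the tree, and then sums over the rows.

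Jayaram et al.\ \cite[Theorem 1.3]{jlmos} later proved that, for $\epsilon\in(0.01,0.99)$ and any fixed $\delta>0$, every algorithm that explicitly maintains a factor-$2$ approximation of PageRank needs time $\Omega(n^{2-\delta})$ on some sequence of $\Theta(n)$ insertions. They join successive children in the tree to their parent by geometrically growing numbers of parallel edges, so that the newest child attracts most of the walks. Their proof also attaches two stars to alternate leaves, tunes the branching factor and edge multiplicities as functions of $n$, and compares the PageRank reaching the two stars.

Our contribution is to observe that this geometric growth, used alone and with a constant branching factor, makes Lofgren's calculation unnecessary. We replace the children by sets of $2,4,8,\ldots$ nodes. One probability bound then holds at every leaf, and we multiply it by the number of leaves and the number of walks. The argument covers simple graphs, every $0<\epsilon<1$, and every $R\geq1$, and it needs no estimate of PageRank or of the method's accuracy.

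We do not claim the nearly quadratic growth rate as new, and we do not reprove the result of \cite{jlmos} for arbitrary algorithms. Also, Lofgren's examples are trees, while ours are not and may be disconnected. His theorem requires only $m=n-1$, which we retain.

\section{Result and Theory}
Consider first a single node that receives its out-edges in batches of sizes $2,4,8,\ldots$. After $j$ batches its outdegree is
\begin{equation}\label{eq:double}
2+4+\cdots+2^j<2\cdot 2^j,
\end{equation}
so the latest batch always holds more than half of its out-edges. We repeat this at every level of a tree.

\begin{thm}\label{thm:main}
Fix $0<\epsilon<1$ and $0<\alpha<1$. For all sufficiently large $n$, some simple directed graph with $n$ nodes and $m=n-1$ edges has an edge order for which the expected number of walk updates is
\[\Omega\pn{Rnm^{\alpha}}.\]
The implied constant depends only on $\epsilon$ and $\alpha$.
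\end{thm}
For comparison, there are never more than $Rnm$ updates, since an arrival updates each walk at most once.

\begin{proof}
Since $\alpha<1$, we can fix an integer $k\geq2$ with $k(1-\epsilon)/2\geq k^{\alpha}$. Take the complete $k$-ary tree of height $h\geq1$, which has $N=k^h$ leaves. Replace its root by a block of $N$ nodes, and replace every $j$th child, $1\leq j\leq k$, by a block of $2^j$ nodes. Traverse the tree depth first, taking children in the order $1,\ldots,k$. On first reaching a non-root block, insert all edges from its parent block to it, in any order (figure~\ref{fig:blocks}).

\begin{figure}[tbh]
\centering
\begin{tikzpicture}[>=stealth,
  blk/.style={draw,rounded corners,minimum width=7mm,minimum height=5mm},
  lab/.style={midway,fill=white,inner sep=1pt,font=\scriptsize}]
\node[blk] (r) at (0,0) {$N=9$};
\foreach \nm/\x/\sz in {a/-3.6/2,b/0/4,c/3.6/8}{
  \node[blk] (\nm) at (\x,-1.3) {\sz};
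  \node[blk] (\nm1) at (\x-1.1,-2.6) {2};
  \node[blk] (\nm2) at (\x,-2.6) {4};
  \node[blk] (\nm3) at (\x+1.1,-2.6) {8};
}
\foreach \src/\dst/\num in {r/a/1,a/a1/2,a/a2/3,a/a3/4,b/b1/6,b/b2/7}
  \draw[->] (\src) -- (\dst) node[lab] {\num};
\foreach \src/\dst/\num in {r/b/5,b/b3/8}
  \draw[->,very thick] (\src) -- (\dst) node[lab] {\num};
\foreach \src/\dst/\num in {r/c/9,c/c1/10,c/c2/11,c/c3/12}
  \draw[->,dashed] (\src) -- (\dst) node[lab] {\num};
\end{tikzpicture}
\caption{Block sizes for $k=3$ and $h=2$. An arrow is the batch of all edges from one block to another, numbered by arrival. Just after batch 8, the dashed batches are absent, and the bold ones hold $4/6$ and $8/14$ of the edges leaving their parent blocks.}
\label{fig:blocks}
\end{figure}

Let $B$ be a leaf block, and pause just after the edges into $B$ have arrived. Each non-root block on the path from the root to $B$ is the most recently attached child of its parent. By \eqref{eq:double}, it receives more than half of the out-edges of every node in that parent. So by $(*)$, a stored walk starting in the root block descends to $B$ in its first $h$ steps with probability at least $\pn{\frac{1-\epsilon}{2}}^h$. A walk that does so was updated while the edges into $B$ were arriving, because $B$ was unreachable before. These time intervals are disjoint for the $k^h$ leaves, and $RN$ walks start in the root block. The expected number of updates is therefore at least
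\[RN\cdot k^h\cdot\pn{\frac{1-\epsilon}{2}}^h\;\geq\;RN\cdot k^{\alpha h}\;=\;RN^{1+\alpha}.\]

It remains to arrange that $m=n-1$. There are fewer than $2N$ non-root blocks, each of size at most $2^k$, and all outdegrees are below $2^{k+1}$. So the numbers of nodes and edges are both below $CN$, where $C$ depends only on $k$. Given $n\geq Ck$, choose the largest $h$ with $Ck^h\leq n$, so that $N>n/(Ck)$. Add isolated nodes to make $n$ in all, and append arbitrary new non-loop edges to the end of the order to make $n-1$ in all. The updates counted above are unaffected, and $RN^{1+\alpha}=\Omega(Rnm^{\alpha})$.
\end{proof}

Lofgren's main theorem is a special case.

\begin{thm}[{\cite[Theorem 2]{lofgren}}]
Fix $0<\epsilon<1$ and a positive integer $d$ with $H_d(1-\epsilon)>1$, where $H_d=1+\frac12+\cdots+\frac1d$. For all sufficiently large $n$, some directed graph with $n$ nodes and $m=n-1$ edges has an edge order for which the expected number of walk updates is
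\[\Omega\pn{Rnm^{\log_d(H_d(1-\epsilon))}}.\]
\end{thm}
Taking $d=2$ and $\epsilon<\frac13$ gives the other result of that paper, \cite[Theorem 1]{lofgren}.

\begin{proof}
Since $1<H_d(1-\epsilon)<d$, Theorem~\ref{thm:main} applies with $\alpha=\log_d(H_d(1-\epsilon))$.
\end{proof}

\section{Acknowledgments}
The idea of feeding many walks into a tree inserted depth first is due to Lofgren \cite{lofgren}. Geometric growth among siblings, the resulting uniform bound at the leaves, and padding with isolated nodes all appear in Jayaram et al.\ \cite[Section 3, especially Lemma 3.2]{jlmos}.

\end{document}
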